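# Confidence intervals for the eigenvalues of sparse graphons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct asymptotically exact confidence intervals for the eigenvalues of a bounded graphon from one sampled graph on $n$ vertices. They are valid in every sparse regime, including bounded average degree, for every eigenvalue above the Kesten–Stigum threshold. Earlier intervals for sparse graphons required finite rank and average degree much larger than $\sqrt n$. Ours combine a central limit theorem for the outliers of the non-backtracking matrix with a jackknife that deletes both vertices and edges.

## 1. Introduction

The eigenvalues of an integral operator can be learned from a kernel matrix evaluated at random points, and Koltchinskii and Giné (2000) showed that the errors have order $n^{-1/2}$. In network data each kernel value is replaced by a coin flip with a small success probability. The eigenvalues then measure the strength of the community or geometric structure in the population, and one would like to report them with error bars. The standard model is the following.

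**Definition 1.** Let $W:[0,1]^2\to[0,M]$ be symmetric and measurable, let $0<\rho\le 1/M$, and let $X_1,\dots,X_n$ be independent and uniform on $[0,1]$. Put $p_{ij}=\rho W(X_i,X_j)$ for $i\ne j$ and $p_{ii}=0$. Given the $X_i$, the edge indicators $a_{ij}$, $i<j$, are independent Bernoulli$(p_{ij})$. Only the adjacency matrix $\mathbf A=(a_{ij})$ is observed.

Write $D=n\rho$. Let $T$ be the integral operator with kernel $W$. Denote its nonzero eigenvalues by $\lambda_j$, with $\lambda_1=\|T\|$, and its orthonormal eigenfunctions by $\phi_j$. The law of the graph depends on $\rho$ and $W$ only through their product, so we take the numbers $D\lambda_j$ as the parameters.

For dense graphs, limit laws for the eigenvalues of $\mathbf A$ around these parameters are given by Chatterjee and Huang (2024) and Aalipur (2026). The latter leaves the sparse regime open. Lunde and Sarkar (2023) proved a central limit theorem and the validity of subsampling for graphons of finite rank when $D\gg\sqrt n$. That restriction has a natural source: an outlier of $\mathbf A$ carries a bias of order one (Füredi and Komlós, 1981), while its standard error has order $D/\sqrt n$. Lin, Lunde and Sarkar (2020) showed that the leave-one-vertex-out jackknife is conservative in expectation, but their consistency results concern subgraph counts.

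Less is known for smaller $D$. Likelihood inference for blockmodels is available when $D\gg\log n$ (Bickel et al., 2013). Tree counts are asymptotically normal at bounded degree (Bickel, Chen and Levina, 2011), but their limits reveal only the mean degree when all expected degrees are equal. In that case Mossel, Neeman and Sly (2015) obtained consistent estimators for two blocks by counting cycles.

More generally, consistent estimators come from the non-backtracking matrix $\mathbf B$, proposed for clustering by Krzakala et al. (2013). It is indexed by the directed edges of the graph, with $\mathbf B_{(i,j),(k,l)}=\mathbb 1\{j=k,\ l\ne i\}$.

**Theorem 1** (Bordenave, Lelarge and Massoulié, 2018). *Consider a stochastic blockmodel with edge probabilities proportional to $1/n$, whose mean progeny matrix is primitive and whose blocks all have expected degree $d>1$. Each eigenvalue $\mu$ of that matrix with $\mu^2>d$ is the limit in probability of an eigenvalue of $\mathbf B$. The remaining eigenvalues of $\mathbf B$ have modulus at most $\sqrt d+o_{\mathbb P}(1)$.*

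Stephan and Massoulié (2022) extended this theorem to inhomogeneous graphs of low rank, and Abbe, Li and Sly (2023) learned graphons above the same threshold. These results do not give the rate $n^{-1/2}$, a limit law or a standard error.

We obtain all three for every bounded graphon, with no assumption on rank, smoothness or multiplicities. We also show that deleting a fraction of the vertices overestimates the variance at bounded degree, and that deleting edges measures the excess exactly. The proof does not use Theorem 1.

## 2. Main results

Throughout, $W$ is fixed, $\rho\to0$, and $D\to D_\infty\in(0,\infty]$.

**Definition 2.** A nonzero eigenvalue $\lambda$ of $T$ is *informative* if it satisfies the Kesten–Stigum condition $D_\infty\lambda^2>\lambda_1$. Let $r$ be its multiplicity, and put
$$\theta_\lambda=D\lambda,\qquad \Pi_\lambda(x,y)=\frac1r\sum_{j:\lambda_j=\lambda}\phi_j(x)\phi_j(y).$$
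Suppose $\lambda>0$ and exactly $k$ eigenvalues of $T$ exceed it. Sort the real parts of the eigenvalues of $\mathbf B$ in decreasing order, and let $\hat\theta_\lambda$ be the average of terms $k+1,\dots,k+r$, or zero if there are too few. For $\lambda<0$, reverse both orders.

When $D\to\infty$, every nonzero eigenvalue is informative. Let $W_\ell$ be the kernel of $T^\ell$. For a set $S$ of edges of the complete graph, put
$$p_S=\prod_{e\in S}p_e,\qquad \xi_S=\prod_{e\in S}(a_e-p_e).$$
A *path* $\gamma$ is an unoriented self-avoiding path in the complete graph. It has $|\gamma|\ge1$ edges, and we call its endpoints $i_\gamma,j_\gamma$. For a given $\lambda$, define
$$Z_0=\frac1n\sum_{i=1}^n\bigl(\Pi_\lambda(X_i,X_i)-1\bigr),\qquad Z_\ell=\frac{2}{n\theta_\lambda^{\ell}}\sum_{|\gamma|=\ell}\Pi_\lambda(X_{i_\gamma},X_{j_\gamma})\,\xi_\gamma\quad(\ell\ge1),$$
$$v_0=\operatorname{Var}\Pi_\lambda(X_1,X_1),\qquad v_\ell=\frac{2}{(D\lambda^2)^{\ell}}\iint\Pi_\lambda^2\,W_\ell,\qquad \sigma_n^2=\sum_{\ell\ge0}v_\ell .$$

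**Theorem 2.** *For every informative eigenvalue $\lambda$,*
$$\frac{\hat\theta_\lambda}{\theta_\lambda}-1=\sum_{\ell\ge0}Z_\ell+o_{\mathbb P}\bigl((nD)^{-1/2}\bigr)\tag{2.1}$$
*and*
$$\frac{\sqrt n}{\sigma_n}\Bigl(\frac{\hat\theta_\lambda}{\theta_\lambda}-1\Bigr)\xrightarrow{\ \mathrm d\ }\mathcal N(0,1).\tag{2.2}$$
*For finitely many distinct informative eigenvalues, the variables $\sqrt n(\hat\theta_\lambda/\theta_\lambda-1)$ converge jointly to a centered normal vector with covariances*
$$\Gamma_{\lambda\mu}=\operatorname{Cov}\bigl(\Pi_\lambda(X_1,X_1),\Pi_\mu(X_1,X_1)\bigr)+2\sum_{\ell\ge1}(D_\infty\lambda\mu)^{-\ell}\iint\Pi_\lambda\Pi_\mu W_\ell .\tag{2.3}$$
*The series is read as zero if $D_\infty=\infty$.*

For the symmetric blockmodel the covariances have a closed form.

**Corollary 1.** *Give the vertices independent uniform labels in $\{1,\dots,K\}$, where $K\ge2$. Join equal labels with probability $a/n$ and unequal labels with probability $b/n$, for fixed $a,b>0$. Put $D=(a+(K-1)b)/K$ and $\theta=(a-b)/K$, and suppose $\theta^2>D$. The estimators of these two eigenvalues satisfy*
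$$\sqrt n\begin{pmatrix}\hat D-D\\ \hat\theta-\theta\end{pmatrix}\xrightarrow{\ \mathrm d\ }\mathcal N\left(0,\begin{pmatrix}\frac{2D^2}{D-1}&\frac{2D\theta}{D-1}\\[3pt] \frac{2D\theta}{D-1}&\frac{2\theta^2}{K-1}\Bigl(\frac{D}{\theta^2-D}+\frac{K-2}{\theta-1}\Bigr)\end{pmatrix}\right).$$

Indeed, take $\lambda_1=1$ and $\lambda=\theta/D$. Then $\Pi_\lambda$ equals $1$ within blocks and $-1/(K-1)$ between them, and $W_\ell=1+(K-1)\lambda^\ell\Pi_\lambda$. So the series in Eq. (2.3) are geometric. In particular, $a$ and $b$ have $\sqrt n$-consistent, asymptotically normal estimators everywhere above the threshold.

**Remark.** The threshold cannot be lowered in general. For $K=2$ and $\theta^2<D$, the model is contiguous to an Erdős–Rényi graph and $\theta$ has no consistent estimator (Mossel, Neeman and Sly, 2015).

The rate is optimal when $D$ is bounded or $v_0=0$. In these cases $\sigma_n^2\asymp1/D$, and multiplying $\rho$ by $1+c(nD)^{-1/2}$ changes the law of the data by only $O(c^2)$ in Kullback–Leibler divergence. In the remaining case the limit is determined by $Z_0$, which depends only on the latent sample, so the edge noise costs nothing to first order.

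The variance depends on the eigenfunctions, and at bounded degree the latent positions cannot be recovered. We therefore estimate it by resampling. Fix $t\in(0,1)$ and drop the subscript $\lambda$.

- For a *vertex replicate*, keep each vertex independently with probability $t$. If $N$ vertices remain, let $\hat\theta^{\mathrm v}$ be $n/N$ times the estimator computed on the induced subgraph.
- For an *edge replicate*, keep each edge independently with probability $t$. Let $\hat\theta^{\mathrm e}$ be $1/t$ times the estimator computed on the resulting graph.

Draw $m_n\to\infty$ replicates of each kind. Let $\mathfrak z_\tau$ be the standard normal $\tau$-quantile, and set
$$s_{\mathrm v}=\frac{\operatorname{median}|\hat\theta^{\mathrm v}-\hat\theta|}{\mathfrak z_{3/4}},\qquad s_{\mathrm e}=\frac{\operatorname{median}|\hat\theta^{\mathrm e}-\hat\theta|}{\mathfrak z_{3/4}},\qquad \hat s^2=\frac{(t s_{\mathrm v}^2-s_{\mathrm e}^2)_+}{1-t}.$$

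**Theorem 3.** *Suppose $tD_\infty\lambda^2>\lambda_1$. Then $n\hat s^2/(\theta^2\sigma_n^2)\to1$ in probability, and for every $\tau\in(0,1)$,*
$$\mathbb P\bigl(|\hat\theta-\theta|\le\mathfrak z_{1-\tau/2}\,\hat s\bigr)\longrightarrow1-\tau .$$
*The jackknife that deletes only vertices satisfies*
$$\frac{t\,s_{\mathrm v}^2}{1-t}=(1+o_{\mathbb P}(1))\,\frac{\theta^2}{n}\sum_{\ell\ge0}(1+t^{-1}+\dots+t^{-\ell})\,v_\ell .\tag{2.4}$$
*It is therefore ratio-consistent if and only if $D_\infty=\infty$ and $v_0>0$.*

The left side of Eq. (2.4) is a median version of the delete-$d$ jackknife of Shao and Wu (1989), and its upward bias is of the kind found by Efron and Stein (1981). Subtracting one variance estimate from another is familiar from multiway clustering (Cameron, Gelbach and Miller, 2011). Here a single subtraction corrects infinitely many orders, because every path has one more vertex than it has edges.

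**Remark.** The value of $t$ can be chosen from the data. The spectral radius of $\mathbf B$ divided by $\hat\theta^2$ converges in probability to $\lambda_1/(D_\infty\lambda^2)<1$. Take the smallest $t\in\{1-2^{-j}:j\ge1\}$ whose square exceeds this ratio. With probability tending to one, it is one of at most two fixed admissible values. Hence the interval is valid for every informative eigenvalue.

Our statements are pointwise in $W$, and the positions $k+1,\dots,k+r$ are supplied by the user. We do not analyze the leave-one-out jackknife.

## 3. Proof of Theorem 2 and Theorem 3

Since $\lambda$ is informative, $D_\infty\lambda_1>1$. Fix $1/|\lambda|<R<R'$ with $R'^2\lambda_1<D_\infty$, and put
$$z=w/D,\qquad \zeta=R'/D,\qquad \alpha=R/R',\qquad \varepsilon_n=(nD)^{-1/2}.$$
Then $\zeta<1$ for large $n$, and $1/n=o(\varepsilon_n)$. Constants $C$ do not depend on $n$.

For random analytic functions of $w$, the symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ are uniform on compact subsets of $\{|w|<R\}$. By Cauchy's formula, second moment bounds on $|w|=R$ imply such statements. We often use that a fixed graph with $v$ vertices and $e$ edges has $O(n^{v-e}D^e)$ copies in expectation.

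Choose the versions $\phi_j=T\phi_j/\lambda_j$. For $x,y$ in a set of full measure,
$$\sum_j\lambda_j^2\phi_j(x)^2\le M^2,\qquad W_\ell(x,y)=\sum_j\lambda_j^\ell\phi_j(x)\phi_j(y)\quad(\ell\ge2).$$
In particular $\Pi_\lambda$ is bounded. We compare the two entire functions
$$F(w)=\det(\mathbf I-z\mathbf B),\qquad \Phi(w)=\prod_j(1-w\lambda_j)e^{w\lambda_j+w^2\lambda_j^2/2}.$$
The first-order correction to $\Phi$ is $Y=Y_0+\Lambda$, where
$$Y_0(w)=\frac1n\sum_i\bigl(g_w(X_i)-\mathbb Eg_w(X_1)\bigr),\qquad \Lambda(w)=\frac2n\sum_\gamma z^{|\gamma|}\xi_\gamma\,\psi_\gamma(w),$$
$$g_w(x)=-\Phi(w)\sum_j\frac{(w\lambda_j)^3\phi_j(x)^2}{1-w\lambda_j},$$
$$\psi_\gamma(w)=-\Phi(w)\Bigl[\mathbb 1\{|\gamma|\ge2\}\,wW(X_{i_\gamma},X_{j_\gamma})+\sum_j\frac{(w\lambda_j)^2\phi_j(X_{i_\gamma})\phi_j(X_{j_\gamma})}{1-w\lambda_j}\Bigr].$$
The functions $g_w$ and $\psi_\gamma$ are entire in $w$ and uniformly bounded on $|w|\le R$. Let $\Lambda_J$ be the part of $\Lambda$ with $|\gamma|\le J$. The $\xi_\gamma$ are orthogonal given the $X_i$, so for $J\ge0$,
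$$\mathbb E|\Lambda-\Lambda_J|^2\le\frac Cn\sum_{\ell>J}(R^2\lambda_1/D)^\ell\le C\alpha^{2J}\varepsilon_n^2 .\tag{3.1}$$
In particular $Y=O_{\mathbb P}(n^{-1/2})$.

The argument runs as follows. We begin with the crude bound
$$\sup_{|w|\le R}\log^+|F(w)|=o_{\mathbb P}(n),\tag{3.2}$$
which lets us discard terms of degree proportional to $n$. A second moment computation on the remaining terms gives a random polynomial $G$, with $G(0)=1$ and $G=O_{\mathbb P}(1)$, such that
$$F=G\cdot(\Phi+Y)+o_{\mathbb P}(\varepsilon_n).\tag{3.3}$$
The factor $G$ records the short cycles of the graph and remains random when $D$ is bounded. It does not move the zeros, because
$$1/G=O_{\mathbb P}(1).\tag{3.4}$$
A contour integral then yields Eq. (2.1), and both theorems follow from a cumulant bound for the $Z_\ell$.

Locating eigenvalues through tightness of a reversed characteristic polynomial and the limits of traces is the method of Bordenave, Chafaï and García-Zelada (2022), applied to sparse directed graphs by Coste (2023). Our proof of Eq. (3.4) follows them. The main work is Eq. (3.3).

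**Proof of Eq. (3.2).** For an integer $m\ge2$ and $x\in\mathbb C$,
$$\log|1-x|+\operatorname{Re}\sum_{j=1}^{m-1}x^j/j\le 3m|x|^m .$$
For $|x|\le1-1/m$, this follows by bounding the tail of the logarithmic series. Otherwise use $\log|1-x|\le|x|$ and $|x|^j\le3|x|^m$ for $1\le j<m$.

Take $m=2k$ and sum over $x=z\nu$, where $\nu$ runs through the eigenvalues of $\mathbf B$. Schur's inequality $\sum|\nu|^{2k}\le\|\mathbf B^k\|_F^2$ gives
$$\log|F(w)|\le\sum_{j=1}^{2k-1}(R/D)^j\operatorname{tr}\mathbf B^j+6k(R/D)^{2k}\|\mathbf B^k\|_F^2 .$$
A walk counted by $\operatorname{tr}\mathbf B^j$ covers a graph with $v\le e\le j$, so $\mathbb E\operatorname{tr}\mathbf B^j\le C_jD^j$.

The squared Frobenius norm counts pairs of non-backtracking walks with $k+1$ edges that share their first and last directed edges. If their union is a tree, the two walks are the same oriented path. Otherwise $v\le e\le2k$. Hence
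$$\mathbb E\|\mathbf B^k\|_F^2\le n(D\lambda_1)^{k+1}+C_kD^{2k}.$$
It follows that $\limsup_n n^{-1}\mathbb E\sup\log^+|F|\le Ck\alpha^{2k}$, with $C$ independent of $k$. Let $k\to\infty$.

**Proof of Eq. (3.3).** There are five steps.

*Step 1: a multilinear expansion.* A *cycle system* $\mathcal C$ is a possibly empty union of vertex-disjoint cycles, each of length at least three. Let $\operatorname{cyc}(\mathcal C)$ be the number of its cycles. We claim that
$$F=\sum_{\mathcal C,H}(-2)^{\operatorname{cyc}(\mathcal C)}z^{|\mathcal C|}(-z^2)^{|H|}\prod_{v\notin V(\mathcal C)}(1-\deg_Hv)\prod_{e\in\mathcal C\cup H}a_e,\tag{3.5}$$
where $H$ runs over edge sets disjoint from $\mathcal C$. This is a loop expansion of the type studied by Chernyak and Chertkov (2008). We derive it from the Ihara–Bass formula (Bass, 1992),
$$F=(1-z^2)^{\#\text{edges}}\det\Bigl(\mathbf I+\frac{z^2}{1-z^2}\operatorname{diag}(\deg)-\frac{z}{1-z^2}\mathbf A\Bigr).$$

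Expand this determinant over permutations. The cycles of length at least three form $\mathcal C$, and each has a factor $-2$ from its sign and its two orientations. Let each fixed point select either nothing, with weight $1$, or one incident edge, with weight $z^2/(1-z^2)$. Merge the transposition on an edge with the term in which both endpoints select that edge.

Now multiply by $1-z^2$ for each edge. An edge of $\mathcal C$ gets weight $z$. Any other edge gets weight $1-z^2$, $z^2$ or $-z^2$, according as zero, one or two endpoints select it. Expand the factors $1-z^2$, and let $H$ be the set of edges carrying $\pm z^2$. Each edge of $H$ contributes $-z^2$ and each selection contributes $-1$. Summing over the selections proves Eq. (3.5).

Substitute $a_e=p_e+\xi_e$. A *configuration* is a triple $\omega=(S_1,S_2,H_0)$ of disjoint edge sets, with $S_1$ of maximum degree at most two. Here $S_1$ and $S_2$ are the edges of $\mathcal C$ and of $H$ that receive $\xi_e$, and $H_0$ is the rest of $H$. Write
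$$S=S_1\cup S_2,\quad H=S_2\cup H_0,\quad |\omega|=|S|+|H_0|,\quad [\omega]=z^{|S_1|}(-z^2)^{|H|}\xi_S\,p_{H_0}.$$
Then $F=\sum_\omega[\omega]f(\omega)$, where
$$f(\omega)=\sum_{\mathcal C\supseteq S_1,\ \mathcal C\cap H=\emptyset}(-2)^{\operatorname{cyc}(\mathcal C)}z^{|\mathcal C\setminus S_1|}\,p_{\mathcal C\setminus S_1}\prod_{v\notin V(\mathcal C)}(1-\deg_Hv).$$
The coefficient $f(\omega)$ depends only on $w$ and the $X_i$.

*Step 2: the order of a configuration.* Put $\delta_v=1$ if $\deg_{S_1}v=1$. Put $\delta_v=2$ if $v\notin V(S_1)$ and $\deg_Hv=1$. Otherwise put $\delta_v=0$. Define the integer $q=\frac12\sum_v\delta_v$ and the *order*
$$y(\omega)=\tfrac12\bigl(|S|-|V(S)|\bigr)+|H_0|-|V(H_0)\setminus V(S)|+q\ \in\tfrac12\mathbb Z .$$
Then $y(\omega)=\sum_{v\in V(\omega)}y_v$, where
$$y_v=\begin{cases}\frac14(\deg_Sv-2)+\frac12(\deg_{H_0}v+\delta_v),&v\in V(S),\\[2pt] \frac12(\deg_{H_0}v+\delta_v)-1,&v\notin V(S).\end{cases}$$
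Call $v$ *plain* if it meets exactly two edges of $\omega$, both from the same one of the three sets. Checking the cases $\deg_Sv=0,1,2$ and $\deg_Sv\ge3$ gives three facts.

- Plain vertices have $y_v=0$, and all others have $y_v\ge1/4$.
- If $\delta_v=1$, then $y_v=1/4$ only when $v$ is a leaf of $\omega$.
- If $\delta_v=2$, then $v$ is a leaf and $y_v\ge1/2$. Its component has another vertex of odd degree, so $y(\omega)>1/2$.

Thus the configurations of order zero are the vertex-disjoint unions of cycles, each lying within one of the three sets.

If $q\ge1$ and $y(\omega)<1$, then $\omega$ is the vertex-disjoint union of one path $\gamma\subseteq S_1$ and a configuration $\omega_0$ of order zero. We call such an $\omega$ *principal*. It has $q=1$ and order $1/2$.

*Step 3: the coefficients.* Let $\operatorname{cyc}(S_1)$ count the cycles in $S_1$, and put
$$\beta(\omega)=(-2)^{\operatorname{cyc}(S_1)}\prod_{v\notin V(S_1)}(1-\deg_Hv),\qquad b(\omega)=2^{\operatorname{cyc}(S_1)}\prod_v\max(1,\deg_Hv-1).$$
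We show that, uniformly in $|w|\le R$ and with $0^0=1$,
$$|f(\omega)|\le C\,b(\omega)\,(C_0\sqrt q/n)^q\quad\text{for all }\omega,\tag{3.6}$$
$$|f(\omega)-\beta(\omega)f(\emptyset)|\le C\,b(\omega)|\omega|/n\quad\text{if }q=0,\tag{3.7}$$
$$f(\emptyset)=\Phi+Y_0+O_{L^2}(1/n),\tag{3.8}$$
$$f(\omega)=\tfrac2n\beta(\omega_0)\bigl(\psi_\gamma+o_{L^2}(1)\bigr)\quad\text{uniformly over principal }\omega\text{ of bounded size}.\tag{3.9}$$

Suppose $S_1$ has $s$ path components. Group the terms of $f(\omega)$ by $U=V(\mathcal C)\setminus V(S_1)$. The product over $v$ depends only on $U$. It vanishes unless $U$ contains the $q-s$ vertices with $\delta_v=2$.

For fixed $U$, write the factor $-2$ of each cycle not contained in $S_1$ as a sum of $-1$ over its two orientations. Fix one of the $2^s$ orientations of the paths. Regard the paths and the vertices of $U$ as $k=s+|U|$ pieces. An oriented completion is then a permutation of the pieces that does not transpose two single vertices.

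Up to the common factor $(-1)^k$, the weight of a completion is the sign of the permutation times a product of entries of a $k\times k$ matrix. The entry from one piece to another is $zp_e$, where $e$ joins the end of the first to the start of the second. It is set to zero if $e\in S_1\cup H$. All entries have modulus at most $RM/n$.

Remove the forbidden transpositions by inclusion–exclusion, and apply Hadamard's inequality to the remaining determinants. The sum over completions has modulus at most
$$(RM/n)^k\sum_j\binom k{2j}(2j-1)!!\,(k-2j)^{(k-2j)/2}\le(2RM\sqrt k/n)^k .\tag{3.10}$$
There are at most $n^m/m!$ admissible sets $U$ with $k=q+m$. Also $(q+m)^{q+m}\le2^{q+m}q^qm^m$, and $\sum_mC^mm^{m/2}/m!<\infty$. This proves Eq. (3.6).

If $q=0$, a set $U$ disjoint from $V(\omega)$ contributes equally to $f(\omega)$ and to $\beta(\omega)f(\emptyset)$. At most $2|\omega|n^{m-1}/(m-1)!$ sets of size $m$ meet $V(\omega)$. So Eq. (3.10) also gives Eq. (3.7).

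Next, let $\Delta_m(x_1,\dots,x_m)$ be the sum of $(-2)^{\operatorname{cyc}(\mathcal C)}\prod_{ij\in\mathcal C}W(x_i,x_j)$ over cycle systems spanning $\{1,\dots,m\}$. Then $|\Delta_m|\le(2M\sqrt m)^m$ and
$$f(\emptyset)=\sum_m(w/n)^m\sum_{|U|=m}\Delta_m(X_U).$$
A U-statistic of order $m$ with kernel $\Delta_m$ differs from its Hoeffding projection by at most $m\|\Delta_m\|_\infty/n$ in $L^2$. Moreover $m!\binom nm n^{-m}=1+O(m^2/n)$. These errors sum to $O(1/n)$.

For small $w$, the exponential formula and removal of the cycle through $x$ give
$$\sum_m\frac{w^m}{m!}\mathbb E\Delta_m=\exp\Bigl(-\sum_{\ell\ge3}\frac{w^\ell}{\ell}\operatorname{tr}T^\ell\Bigr)=\Phi(w),$$
$$\sum_{m\ge1}\frac{w^m}{(m-1)!}\mathbb E\Delta_m(x,X_2,\dots,X_m)=-\Phi(w)\sum_{\ell\ge3}w^\ell W_\ell(x,x)=g_w(x).$$
The outer members are entire, so they agree for all $w$. This proves Eq. (3.8).

Finally, let $\omega$ be principal and of bounded size. Sets $U$ that meet $V(\omega)$ contribute $O(n^{-2})$ to $f(\omega)$. The other sets make $nf(\omega)/\beta(\omega_0)$ a series of U-statistics, conditionally on $X_{i_\gamma}$ and $X_{j_\gamma}$. By Eq. (3.10) and the law of large numbers, this series converges in $L^2$, uniformly in $|w|\le R$, to an entire function.

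Removing the cycle that contains $\gamma$ identifies the limit, for small $w$, as
$$-2\Phi(w)\sum_{j}w^jW_j(X_{i_\gamma},X_{j_\gamma}).$$
Here $j\ge1$ if $|\gamma|\ge2$, and $j\ge2$ if $|\gamma|=1$. The limit is therefore $2\psi_\gamma$, which proves Eq. (3.9).

*Step 4: a second moment bound.* Put $\mathbf P=(p_{ij})$ and $\mathbf Q=\zeta^2\mathbf P$. For each $k$ we have $\mathbb E\operatorname{tr}(\mathbf P/D)^{2k}\to\operatorname{tr}T^{2k}$. Markov's inequality with large $k$ gives $\|\mathbf P\|/D\le\lambda_1+o_{\mathbb P}(1)$. So for some $\kappa<1$, the event $\mathcal E=\{\|\mathbf Q\|\le\kappa\}$ has probability tending to one.

The entries of $\mathbf Q$ are at most $C/(nD)$. On $\mathcal E$ we therefore have
$$\sum_{\ell\ge3}\operatorname{tr}\mathbf Q^\ell\le C,\qquad \sum_{\ell\ge1}(\mathbf Q^\ell)_{ij}\le Q_{ij}+\frac{\|\mathbf Qe_i\|\,\|\mathbf Qe_j\|}{1-\kappa}\le\frac C{nD}.\tag{3.11}$$

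Let $L=\lfloor c_0n\rfloor$ for a small constant $c_0>0$, and let $y_0\in\{0,\frac12,1\}$. Suppose the coefficients $c(\omega)$ are functions of the $X_i$, vanish unless $|\omega|\le L$ and $y(\omega)\ge y_0$, and satisfy
$$|c(\omega)|\le\zeta^{|S|+2|H_0|}\,b(\omega)\,(C_0\sqrt q/n)^q.$$
We claim that, on $\mathcal E$,
$$\mathbb E\Bigl[\Bigl|\sum_\omega c(\omega)\xi_Sp_{H_0}\Bigr|^2\,\Big|\,X_1,\dots,X_n\Bigr]\le\begin{cases}C,&y_0=0,\\ C\,n^{-2y_0}/D,&y_0>0.\end{cases}\tag{3.12}$$

By orthogonality, only pairs $(\omega,\omega')$ with the same $S$ contribute. Encode such a pair by the multigraph with edge set $S\sqcup H_0\sqcup H_0'$, colored as follows.

- An edge of $S$ has color $(i,i')$ if it lies in $S_i$ and in $S'_{i'}$.
- Edges of $H_0$ have color $(2,0)$, and edges of $H_0'$ have color $(0,2)$.

The colored multigraph determines the pair. With $u=q+q'$, its contribution is at most
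$$b(\omega)b(\omega')\,(C_0\sqrt u/n)^u\prod_eQ_e .$$

Call a vertex a *junction* unless it has degree two with both edges of the same color. The multigraph splits into monochromatic cycles without junctions and monochromatic chains between junctions. The two ends of a chain may coincide. Suppose there are $j$ junctions and $h$ chains.

Every junction satisfies $\deg v+\delta_v+\delta'_v\ge3$. Indeed, at degree one each of the six colors gives $\delta_v+\delta_v'\ge2$. At degree two, the two colors differ in some coordinate, and the corresponding $\delta$ is at least one. Summing over junctions gives $2h+2u\ge3j$.

Put $x=h+u-j$. Since $h\le2L$ and $u\le4L$, we obtain
$$j\le2x,\qquad h+u\le3x,\qquad x\le6L.$$
The difference $h-j$ equals the number of edges minus the number of vertices of the multigraph. By the definition of the order,
$$x\ge y(\omega)+y(\omega')\ge2y_0 .$$

The factor $b(\omega)b(\omega')$ contributes at most $4$ for each cycle without junctions. It contributes at most $4(\deg v)^2\le4^{\deg v}$ for each junction, and so at most $16^h$ for all junctions together. By Eq. (3.11), the sum over collections of cycles without junctions is at most $\exp(24\sum_{\ell\ge3}\operatorname{tr}\mathbf Q^\ell)\le C$. This settles the case $j=0$, in which $x=0$.

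If $j\ge1$, then $h\ge1$ and $x\ge1$. Choose the junctions and then the set of chains, using Eq. (3.11). The total for given $(j,h,u)$ is at most
$$C\,\frac{n^j}{j!}\,\frac1{h!}\Bigl(\frac{Cj^2}{nD}\Bigr)^h\Bigl(\frac{C_0\sqrt u}n\Bigr)^u\le\frac1D\Bigl(\frac{Cx}n\Bigr)^x .$$
Here we used $1/j!\le e^xx^{-j}$ and $1/h!\le e^xx^{-h}$. Each $x$ arises from at most $(3x+1)^2$ triples, a factor absorbed into $C^x$.

Choose $c_0$ so that $6Cc_0\le1/2$. For $x_0\in\{1,2\}$,
$$\sum_{x_0\le x\le6L}(Cx/n)^x\le\sum_{x\ge x_0}(Cx/n)^{x_0}\,2^{x_0-x}=O(n^{-x_0}).$$
This proves Eq. (3.12).

*Step 5: the factorization.* Define
$$F^\flat=\sum_{|\omega|\le L}[\omega]f(\omega),\qquad G=\sum_{|\omega|\le L,\ q=0}[\omega]\beta(\omega).$$
Let $G^\circ$ be the part of $G$ of order zero, and let $\Xi$ be the sum of the principal terms of $F^\flat$. For $|w|\le R$,
$$|z|^{|S_1|+2|H|}\le\alpha^{|\omega|}\zeta^{|S|+2|H_0|}.$$
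Thus Eqs. (3.6), (3.7) and (3.12) give
$$F^\flat=O_{\mathbb P}(1),\qquad G=O_{\mathbb P}(1),\qquad G-G^\circ=O_{\mathbb P}(\varepsilon_n).$$
Every non-principal configuration with $q\ge1$ has order at least one, so they also give
$$F^\flat=Gf(\emptyset)+\Xi+O_{\mathbb P}(1/n).\tag{3.13}$$

The polynomial $F-F^\flat$ vanishes to order greater than $L$ at the origin. For $R_0<R_1<R$, Eq. (3.2) and the Schwarz lemma give
$$\sup_{|w|\le R_0}|F-F^\flat|\le(R_0/R_1)^{L}e^{o_{\mathbb P}(n)}=o_{\mathbb P}(1/n).$$
In view of Eqs. (3.1), (3.8) and (3.13), it remains to show that
$$\Xi=G^\circ\Lambda+o_{\mathbb P}(\varepsilon_n).\tag{3.14}$$

Let $\Xi_J$ and $G^\circ_J$ retain the terms with $|\gamma|\le J$ and $|\omega_0|\le J$. By Eq. (3.12), on $\mathcal E$ the conditional $L^2$ norms of $\Xi-\Xi_J$ and $G^\circ-G^\circ_J$ are at most $C\alpha^J\varepsilon_n$ and $C\alpha^J$. Together with Eq. (3.1), this reduces Eq. (3.14) to showing that $\Xi_J-G^\circ_J\Lambda_J=o_{\mathbb P}(\varepsilon_n)$ for fixed $J$. The difference has two parts.

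The first part comes from the errors in Eq. (3.9). Expand its second moment as in Step 4, bound each $p_e$ by $M\rho$, and apply Cauchy–Schwarz to the two errors. There are finitely many shapes of multigraph, each with $e\ge1$ edges and $v\le e+1$ vertices. Each shape contributes $o(1)\,n^{-2}n^v(nD)^{-e}=o(\varepsilon_n^2)$.

The second part consists of the terms of $G^\circ_J\Lambda_J$ in which $\gamma$ meets $V(\omega_0)$. In the union of two such terms, every component contains a cycle, so $v\le e$. The product of their factors $\xi$ and $p$ has expected modulus $O(\rho^e)$, and it carries at least $e$ powers of $z$. The second moment is therefore a finite sum of terms $O(n^{-2}n^{v-e})=O(n^{-2})$.

This proves Eq. (3.14), and with it Eq. (3.3).

**Proof of Eq. (3.4).** By Montel's theorem, $G$ is tight as a random analytic function on $\{|w|<R\}$. Let $G_\infty$ be a subsequential limit in law. It suffices to show that $G_\infty$ almost surely has no zeros.

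We have $F=G\Phi+o_{\mathbb P}(1)$ and $\operatorname{tr}\mathbf B=\operatorname{tr}\mathbf B^2=0$. Hence the $k$-th Taylor coefficient of $-\log G$ at the origin is $\tau_k/k+o_{\mathbb P}(1)$, where $\tau_1=\tau_2=0$ and
$$\tau_k=D^{-k}\operatorname{tr}\mathbf B^k-\operatorname{tr}T^k\qquad(k\ge3).$$
Let $N_\ell$ be the number of cycles of length $\ell$ in the graph. A walk counted by $\operatorname{tr}\mathbf B^k$ either winds around one cycle or covers a graph with $v<e\le k$. Therefore
$$D^{-k}\operatorname{tr}\mathbf B^k=D^{-k}\sum_{\ell\mid k,\ \ell\ge3}2\ell N_\ell+O_{L^1}(1/n).$$

Here $\mathbb E\,2\ell N_\ell=(1+o(1))D^\ell\operatorname{tr}T^\ell$ and $\operatorname{tr}T^\ell\le C\lambda_1^\ell$. Vertex-disjoint cycles are independent, and two distinct intersecting cycles cover a graph with $v<e$. So
$$\operatorname{Var}(2kN_k/D^k)\le Ck(\lambda_1/D)^k+o(1).$$
Since $D\lambda_1>1$ for large $n$, each proper divisor $\ell\le k/2$ contributes at most $C(\lambda_1/D)^{k/2}$ in expectation. Thus
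$$\limsup_n\mathbb E|\tau_k|\le Ck\,R'^{-k},$$
with $C$ independent of $k$.

By Fatou's lemma, the Taylor series of $\log G_\infty$ converges almost surely on $|w|<R$. Its exponential equals $G_\infty$ there, so $G_\infty$ has no zeros.

**Proof of Eq. (2.1).** The nonzero eigenvalues of $\mathbf B$ are the numbers $D/\hat w$, where $\hat w$ is a zero of $F$. Choose $R_0\in(1/|\lambda|,R)$ so that $\Phi$ has no zero of modulus $R_0$. By Eqs. (3.3) and (3.4) and Rouché's theorem, the zeros of $F$ in $|w|<R_0$ converge in probability to those of $\Phi$, with multiplicity. All other eigenvalues of $\mathbf B/D$ have modulus at most $1/R_0<|\lambda|$.

So, with probability tending to one, $r\hat\theta$ is the sum of $D/\hat w$ over the $r$ zeros inside a small fixed circle around $1/\lambda$. On this circle, since $Y^2=O_{\mathbb P}(1/n)$,
$$\log\frac F{G\Phi}=\frac Y\Phi+o_{\mathbb P}(\varepsilon_n).$$
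The argument principle and integration by parts give
$$r(\hat\theta-\theta)=\frac1{2\pi\mathrm i}\oint\frac D{w^2}\log\frac F{G\Phi}\,dw .$$
By the formulas for $g_w$ and $\psi_\gamma$, the only singularity of $Y/\Phi$ inside the circle is a simple pole at $1/\lambda$, with residue $(r/\lambda)\sum_\ell Z_\ell$. Hence
$$r(\hat\theta-\theta)=r\theta\sum_\ell Z_\ell+o_{\mathbb P}(D\varepsilon_n),$$
which is Eq. (2.1).

**Proof of Eqs. (2.2) and (2.3).** The $Z_\ell$ are centered and uncorrelated. By orthogonality and $\rho\to0$, for each fixed $\ell$ we have $n\operatorname{Var}Z_\ell=(1+o(1))v_\ell$. For all $\ell\ge1$,
$$n\operatorname{Var}Z_\ell\le v_\ell\le C\bigl(\lambda_1/(D\lambda^2)\bigr)^\ell .$$
The same computation for two eigenvalues gives the terms of Eq. (2.3).

Since $\lambda=\iint\Pi_\lambda W$, Cauchy–Schwarz gives $\iint\Pi_\lambda^2W>0$. Thus $\sigma_n^2\ge v_1\ge c/D$, and the terms with $\ell>J$ carry a fraction of $\sigma_n^2$ that is exponentially small in $J$. It therefore suffices to prove joint asymptotic normality of finitely many variables $\sqrt{nD^\ell}\,Z_\ell$. If $v_0=0$, then $Z_0=0$ almost surely and can be omitted.

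A joint cumulant of order $m$ is a sum over tuples of paths of lengths $\ell_1,\dots,\ell_m$, where length zero means a single vertex. A tuple contributes only if its union is connected and each of its edges is used at least twice. The union then has $v\le e+1$ vertices and $e\le\frac12\sum\ell_i$ edges, and the tuple contributes $O(\rho^e)$ before normalization.

Each of the finitely many shapes therefore contributes at most
$$Cn^{-m/2}D^{-\sum\ell_i/2}\,n^{e+1}\rho^e=O(n^{1-m/2}).$$
All cumulants of order at least three tend to zero. This completes the proof of Theorem 2. $\square$

**Proof of Theorem 3.** An edge replicate follows Definition 1 with $t\rho$ in place of $\rho$. Given the retained set, a vertex replicate follows Definition 1 with $N$ vertices, and $N/n\to t$ in probability. In both cases $\lambda$ remains informative, so Eq. (2.1) applies.

Let $\eta_i$ and $\eta_e$ be the retention indicators. Define $Z_\ell^{\mathrm v}$ by multiplying each term of $Z_\ell$ by $\eta_i/t$ for each of its $\ell+1$ vertices. Define $Z_\ell^{\mathrm e}$ by replacing each $a_e-p_e$ with $\eta_ea_e/t-p_e$.

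Replacing $N$ by $tn$ changes each fixed order by a factor $1+o_{\mathbb P}(1)$. The tails in $\ell$ are geometric, as above, because $tD_\infty\lambda^2>\lambda_1$. Hence, for $*\in\{\mathrm v,\mathrm e\}$,
$$\frac{\hat\theta^*-\hat\theta}{\theta}=\sum_\ell(Z^*_\ell-Z_\ell)+o_{\mathbb P}(\sigma_n/\sqrt n).$$

Given the graph and the $X_i$, the mean of $Z_\ell^*$ is $Z_\ell$. Different orders are uncorrelated, and
$$n\operatorname{Var}Z_\ell^{\mathrm v}=(1+o(1))\,t^{-\ell-1}v_\ell,\qquad n\operatorname{Var}Z_\ell^{\mathrm e}=(1+o(1))\,t^{-\ell}v_\ell .$$
So $n$ times the variance of $\sum_\ell(Z_\ell^*-Z_\ell)$ is $V_*+o(\sigma_n^2)$, where
$$V_{\mathrm v}=\sum_{\ell\ge0}(t^{-\ell-1}-1)v_\ell,\qquad V_{\mathrm e}=\sum_{\ell\ge0}(t^{-\ell}-1)v_\ell .$$
Both are $O(\sigma_n^2)$, and $V_{\mathrm v}\ge(t^{-1}-1)\sigma_n^2$. Pass to a subsequence along which both ratios $V_*/\sigma_n^2$ converge.

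Take two replicates of the same kind. Their sums $\sum_\ell(Z_\ell^*-Z_\ell)$ are uncorrelated, being conditionally independent and centered. The cumulant bound applies to them jointly: the vertex weights are bounded, and the edge variables are bounded, centered given the $X_i$, and have expected modulus $O(\rho)$. So the two copies of $\sqrt n(\hat\theta^*-\hat\theta)/(\theta\sigma_n)$ converge to independent centered normals with variance $\lim V_*/\sigma_n^2$, which may be zero.

At each continuity point of this limit, the conditional distribution function of one replicate given the graph therefore has mean tending to the limiting value and variance tending to zero. Since $m_n\to\infty$, the empirical distribution function of the replicates converges in probability as well. So does the median of their absolute values. As the subsequence was arbitrary,
$$ns_*^2/\theta^2=V_*+o_{\mathbb P}(\sigma_n^2).$$

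This gives Eq. (2.4). Finally,
$$tV_{\mathrm v}-V_{\mathrm e}=\sum_{\ell\ge0}\bigl(t^{-\ell}-t-t^{-\ell}+1\bigr)v_\ell=(1-t)\,\sigma_n^2 .$$
Hence $n\hat s^2/(\theta^2\sigma_n^2)\to1$ in probability, and the coverage statement follows from Eq. (2.2) and Slutsky's theorem. $\square$
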